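\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\mv}[1]{\xrightarrow{#1}}
\newcommand{\ACK}{\textup{\textsc{Ackermann}}}
\newcommand{\EEXP}{\textup{\textsc{2ExpTime}}}

\title{Sizes of Reduced Dependency Spaces for Existential Parameterised Boolean Equation Systems with Monotone Counters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameterised Boolean equation system (PBES) specifies predicates on data by nested least and greatest fixed-points. Nagae and Sakai solve existential PBESs by dividing an infinite game, the dependency space, by a so-called feasible relation. They suggest that the feasibility condition should be weakened.

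This paper measures the cost of feasibility and the effect of two standard weakenings. We study the subclass whose data are a finite control and counters, with lower bounds as guards, additions of constants as updates, and quantifiers over finite sorts. In this subclass, the smallest finite space given by a feasible relation has Ackermannian size in the worst case, and deciding whether there is a finite one is \ACK-complete. Weakening feasibility to mutual simulation admits more systems, yet the worst-case size drops to doubly exponential and the decision problem becomes \EEXP-complete. Weakening it to stuttering has the opposite effect: the size has no computable bound and the problem is undecidable, already for disjunctive systems with two counters.
\end{abstract}

\section{Introduction}

A \emph{Parameterised Boolean Equation System} (PBES)~\cite{GW05} is a list of fixed-point equations whose unknowns are predicates on data. Questions of model checking and of process equivalence can be translated into its \emph{membership problem}, which asks whether a given predicate holds of a given value.

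We introduce our question with two small PBESs:
\[
\begin{array}{lrcl}
\E_1: & \nu X(n{:}N) &=& n\geq 1\wedge X(n-1)\\[2pt]
\E_2: & \nu Y(n{:}N) &=& \bigl(\exists e{:}\{0,1\}\ n\geq 1-e\wedge Y(n+2e-1)\bigr)\ \vee\ \bigl(n\geq 1\wedge Y(n)\bigr)
\end{array}
\]
Their solutions are $X=\emptyset$ and $Y=\N$. To find them mechanically, one would like to merge the instances into finitely many classes. This is impossible if merged instances must imitate each other exactly, because in both systems the distance to $0$ tells all values apart. Weaker requirements succeed. In $\E_2$, every $Y(n)$ with $n\geq1$ can do at least as well as any other instance by always choosing $e=1$, so two classes suffice under mutual simulation. In $\E_1$, one class suffices if we do not count the steps inside a class, which is known as stuttering. We ask how many classes are needed under each requirement, when finitely many suffice.

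The membership problem is undecidable in general, and several methods treat it through proof graphs~\cite{CLW13}. Nagae, Sakai and Seki~\cite{NSS17} introduced finite \emph{reduced dependency spaces} for disjunctive PBESs without data quantifiers. Nagae and Sakai~\cite{NS18} extended them to existential PBESs. Their procedure refines a partition of the entire data domain until it is \emph{feasible}. They observe that it diverges on a variant of $\E_1$ and propose to weaken feasibility. They also ask how its success depends on the shape of a PBES. Neele, Willemse and Groote~\cite{NWG18} apply bisimulation quotients to arbitrary PBESs. Weaker equivalences for finite parity games, including the two above, are compared in~\cite{CKW18}. Henzinger, Majumdar and Raskin~\cite{HMR05} show that symbolic refinement, for bisimulation or for simulation, halts exactly when the corresponding quotient is finite.

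Related questions have been studied for Petri nets with a fixed initial marking. Equivalence to some finite system is decidable for bisimilarity, and undecidable for weak bisimilarity and for simulation equivalence~\cite{JM95,JEM99}. Bounded nets can have Ackermannian state spaces~\cite{MM81}, and their equivalence problems are not primitive recursive~\cite{Jan01}. These lower bounds do not directly carry over to dependency spaces. They control only the reachable markings, whereas a reduced dependency space has to be finite on all data. To our knowledge, the worst-case size of such a global quotient has not been determined for any of the three equivalences.

In this paper, we determine these sizes for \emph{monotone counter PBESs}. These are existential PBESs over a finite control and counters, in which guards bound the counters from below, updates add constants, and quantifiers range over finite sorts. Both examples above are of this kind. For this subclass we prove the following.
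\begin{center}
\begin{tabular}{llll}
condition & smallest finite space, worst case & existence of a finite space & \\ \hline
feasibility & Ackermannian & \ACK-complete & Theorem~\ref{thm:bis}\\
mutual simulation & doubly exponential & \EEXP-complete & Theorem~\ref{thm:sim}\\
stuttering & no computable bound & undecidable & Theorem~\ref{thm:stut}
\end{tabular}
\end{center}
Thus no improvement of the procedure that retains feasibility has a primitive recursive bound on its output. On the other hand, whenever the procedure halts on a system in the subclass, mutual simulation gives a space of at most doubly exponential size. For a fixed number of counters and unary constants, that size is polynomial. The constructions are given in the main text, and the proofs in the appendix.

\section{PBESs and Dependency Spaces}

We take the basic notions from~\cite{NS18}. An \emph{existential PBES} is a finite sequence of equations
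\[
\sigma_i X_i(\mathbf v)\ =\ \bigvee_k\ \exists\mathbf e\ \ \varphi_{ik}(\mathbf v,\mathbf e)\wedge X_{a_{ik1}}(f_{ik1}(\mathbf v,\mathbf e))\wedge\dots\wedge X_{a_{ikp_{ik}}}(f_{ikp_{ik}}(\mathbf v,\mathbf e)),
\]
where $\sigma_i\in\{\mu,\nu\}$. The $k$-th disjunct is the \emph{$k$-th clause}, and $\varphi_{ik}$ is its \emph{guard}. The PBES is \emph{disjunctive} if all $p_{ik}$ are $1$.

The \emph{dependency space} has a $\vee$-vertex $X_i(\mathbf v)$ for every predicate variable and every value. We write $V$ for the set of these. For each $\mathbf w$ such that $\varphi_{ik}(\mathbf v,\mathbf w)$ holds, an edge leads from $X_i(\mathbf v)$ to a $\wedge$-vertex $(i,k,\mathbf v,\mathbf w)$. The edges of that vertex lead to the set $A\subseteq V$ of the instantiated conjuncts. We abbreviate this by $X_i(\mathbf v)\mv{k}A$ and call it a \emph{move} with \emph{label} $k$. Braces around singletons are omitted. The members of $A$ are \emph{successors} of $X_i(\mathbf v)$, and $u\to u'$ means that $u'$ is a successor of $u$. Unless stated otherwise, a vertex is a $\vee$-vertex.

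The space is a game in which the $\vee$-player chooses a move $u\mv{k}A$ and the $\wedge$-player chooses a member of $A$. A player who has no choice loses. The \emph{rank} of $X_i$ is the number of alternations in $\nu\sigma_1\cdots\sigma_i$, and the $\vee$-player wins an infinite play if the least rank seen infinitely often is even. The instance $X_i(\mathbf v)$ holds if and only if she wins from it~\cite{CLW13,NS18}.

\begin{definition}
A \emph{monotone counter PBES} of \emph{dimension} $d\geq1$ is an existential PBES whose parameters are a value $s$ of a finite sort and a vector $x\in\N^d$, and whose clauses have the form
\[
\exists e{:}E\ \ (s=s_e\wedge x\geq b_e)\wedge X_{a_1}(s_{e1},x+c_{e1})\wedge\dots\wedge X_{a_p}(s_{ep},x+c_{ep}).
\]
Here $E$ is a finite sort. The values $s_e,s_{ej}$ and the vectors $b_e\in\N^d$, $c_{ej}\in\Z^d$ are listed for each $e$, with numbers in binary, and they satisfy $b_e+c_{ej}\geq0$.
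\end{definition}

A pair $q=(X_i,s)$ is a \emph{control state}, and we write $q(x)$ for $X_i(s,x)$. Each value of $e$ in a clause is a \emph{rule}, and its $p$ conjuncts are its \emph{branches}. Throughout, $m$ is the total number of control states, rules and branches, and $W\geq1$ bounds the absolute values of the entries of all $b_e$ and $c_{ej}$. We describe a PBES by listing its moves; the rules of one predicate variable with a common label form a clause. The guard $x\neq0$ stands for $d$ rules with guards $x_i\geq1$. The signs $\sigma_i$ in our constructions are arbitrary.

A \emph{counter machine} has finitely many states, counters $x\in\N^d$, and an initial configuration $(q_0,0)$. A transition from a state $p$ to a state $q$ either adds a vector $c\in\{-1,0,1\}^d$, provided that the result is non-negative, or tests that some $x_i$ is zero. The vector of a test is $c=0$.

The fast-growing functions are $F_0(n)=n+1$ and $F_{k+1}(n)=F_k^{n+1}(n)$. Thus $F_2(n)=2^{n+1}(n+1)-1$, and $F_3$ is not elementary. The class \ACK\ consists of the problems decidable in time $F_{g(n)}(g(n))$ for some primitive recursive $g$, and hardness for it refers to primitive recursive reductions~\cite{Sch16}.

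\section{Reduced Dependency Spaces under Three Conditions}

For an equivalence $\approx$ on $V$, the \emph{reduced dependency space} has the classes as its vertices, and a move $[u]\mv{k}\{[u']\mid u'\in A\}$ for each move $u\mv{k}A$. Its \emph{size} is the number of classes. We call $\approx$ \emph{finite} if this number is finite.

\begin{definition}\label{def:rel}
Let $R$ relate only vertices with the same predicate variable.
\begin{itemize}
\item $R$ is a \emph{simulation} if, whenever $u\mathrel Rv$ and $u\mv{k}A$, there is a move $v\mv{k}A'$ such that each $v'\in A'$ has some $u'\in A$ with $u'\mathrel Rv'$.
\item $R$ is a \emph{bisimulation} if it is symmetric and $A'$ can be chosen so that, in addition, each $u'\in A$ has some $v'\in A'$ with $u'\mathrel Rv'$.
\end{itemize}
The largest simulation is a preorder $\preceq$, and the largest bisimulation is an equivalence $\sim$. \emph{Mutual simulation} is the equivalence ${\simeq}={\preceq}\cap{\succeq}$. It contains $\sim$.
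\end{definition}

A feasible pair in the sense of~\cite{NS18} consists of an equivalence on $\vee$-vertices and one on $\wedge$-vertices. The first components of feasible pairs are exactly the equivalences that are bisimulations, and we call these \emph{feasible relations}. A second component is obtained by identifying the $\wedge$-vertices of a clause whose successors meet the same classes. It is finite whenever the first component is. Hence $\sim$ gives the smallest space allowed by feasibility. The next proposition is an instance of a standard fact; see~\cite{HMR05,NSS17}.

\begin{proposition}\label{prop:proc}
With exact emptiness tests, the procedure of~\cite{NS18} halts if and only if $\sim$ is finite. In that case it partitions $V$ into the classes of $\sim$.
\end{proposition}

The preorder $\preceq$ is the direct simulation of parity games~\cite{CKW18}, adapted to dependency spaces. As for finite games, it may be used in place of feasibility.

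\begin{proposition}\label{prop:sound}
An instance $u$ holds if and only if the $\vee$-player wins from $[u]$ in the space reduced by $\simeq$.
\end{proposition}

The third condition is divergence-sensitive stuttering bisimulation~\cite{CKW18}. We need it only for disjunctive systems. In its quotient, a class has a loop only if it contains an infinite path.

\begin{definition}
For a disjunctive PBES, an equivalence $\approx$ on $V$ is a \emph{stuttering relation} if $u\approx v$ implies all of the following:
\begin{itemize}
\item $u$ and $v$ have the same predicate variable.
\item If $u\to u'$ and $u'\not\approx u$, then there is a path $v=v_0\to\dots\to v_l\to v'$ with $l\geq0$, all $v_i\approx u$, and $v'\approx u'$.
\item If an infinite path from $u$ stays in $[u]$, then so does an infinite path from $v$.
\end{itemize}
\end{definition}

Every feasible relation of a disjunctive PBES is a stuttering relation. Both weakenings are proper.

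\begin{example}
In $\E_2$, the only vertex without a move labelled $2$ is $Y(0)$. Its distance from $Y(n)$ is $n$, so $\sim$ is the identity. The pairs $(Y(n'),Y(n))$ with $n\geq1$ form a simulation, so $\simeq$ has two classes. In $\E_1$, the longest path from $X(n)$ has length $n$, so both $\sim$ and $\simeq$ are the identity. The universal relation is a stuttering relation for $\E_1$.
\end{example}

\section{Reduction by Feasible Relations}\label{sec:bis}

In this section, we bound the spaces that feasibility allows.

\begin{theorem}\label{thm:bis}
For monotone counter PBESs, the following hold.
\begin{enumerate}
\item If $\sim$ is finite, then it has at most $F_{d+5}(m+d+W)$ classes.
\item For all $d\geq4$ and $n\geq1$, there is a disjunctive system with one equation, dimension $d$, $W=1$ and $m=O((n+d)^2)$, for which $\sim$ is finite and has at least $F_{d-3}(n)$ classes. That many classes are reachable from a single vertex whose counters are all zero.
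\item Deciding whether $\sim$ is finite is \ACK-complete. Hardness holds for disjunctive systems with one equation.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:proc}, item~3 gives the complexity of predicting whether the procedure halts. Item~2 shows that discarding the vertices that a query cannot reach does not avoid the growth.

For the upper bound, we let counters take the value $\omega$ and make them finite one at a time. At each stage, the vertices with a new behaviour are exactly those that can reach a certain small set. If $\sim$ is finite, there are finitely many of them, and Dickson's lemma limits their distance from that set.

For the lower bounds, we have to make almost all of the data domain behave alike, including values that no intended computation produces. We do so by running a machine \emph{backwards} towards a single exceptional vertex. Zero tests are enforced by two copies of the control, as in Jan\v{c}ar's undecidability proof~\cite{Jan95}.

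Let $C$ be a counter machine, and let $C^\circ$ be the same machine except that its tests always succeed. The PBES $\E_C$ has one equation. Its control states are $\bot$ and two copies $q^0,q^1$ of each state $q$ of $C$. Its labels are the transitions of $C$ and a symbol $\#$. Put $o=q_0^0(0)$. For $h\in\{0,1\}$, the moves are
\[
\begin{array}{ll}
q^h(x)\mv{t}p^h(x-c) & \text{if $t$ leads from $p$ to $q$ with vector $c$, and $x-c\geq0$,}\\
q^h(x)\mv{t}p^{1-h}(x) & \text{if $t$ leads from $p$ to $q$ and tests $x_i$, and $x_i\geq1$,}\\
r(x)\mv{t}\bot(x) & \text{for every control state $r$ and every transition $t$,}\\
r(x)\mv{\#}\bot(x) & \text{for every vertex $r(x)\neq o$.}
\end{array}
\]
The last line is monotone, because for $r=q_0^0$ its guard is $x\neq0$.

\begin{lemma}\label{lem:mirror}
For the PBES $\E_C$, the following hold.
\begin{enumerate}
\item If $C^\circ$ has finitely many reachable configurations, then $\sim$ is finite.
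\item If $o$ is reachable from $u$ and $u\sim v$, then $u$ and $v$ have the same counter values.
\item $q^0(x)\not\sim q^1(x)$ if and only if $(q,x)$ is reachable in $C$.
\end{enumerate}
\end{lemma}

We apply this to a machine that computes $F_k(n)$ weakly, in the manner of~\cite{MM81}. For $k,n\geq1$, the machine $C_{k,n}$ has the $k+3$ counters $y,y',a_0,\dots,a_k$ and no tests. A chain of transitions first adds $n$ to $y$ and $1$ to $a_k$, and ends in a state $r$. The further transitions are as follows, where $1\leq i\leq k$ and $\pm z$ changes the counter $z$ by one:
\[
\begin{array}{lll}
r\mv{-a_0,\,+y}r, \qquad & r\mv{-a_i,\,+a_{i-1}}r_i,\qquad & r_i\mv{-y,\,+y',\,+a_{i-1}}r_i,\\[2pt]
r_i\mv{\ 0\ }r_i', & r_i'\mv{-y',\,+y}r_i', & r_i'\mv{\ 0\ }r,\\[2pt]
r\mv{\ 0\ }q_f, & \multicolumn{2}{l}{q_f\mv{-z}q_f\ \text{ for every counter $z$.}}
\end{array}
\]

\begin{lemma}\label{lem:weak}
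The machine $C_{k,n}$ has no infinite run, and it can reach the state $r$ with $y=F_k(n)$.
\end{lemma}

Finally, we turn a comparison of two vertices into a question of finiteness. Let $\E$ be a monotone counter PBES with one equation, and let $q,q'$ be control states. The PBES $\E[q,q']$ has one more counter $z$, which the old rules neither test nor change. It has two new control states $g,\bar g$, two new labels $\alpha,\beta$, and the new moves
\[
\begin{array}{lll}
g(x,z)\mv{\alpha}g(x,z-1)\ \text{ if }z\geq1,\quad & g(x,z)\mv{\alpha}\bar g(x,z),\quad & \bar g(x,z)\mv{\alpha}\bar g(x,z),\\[2pt]
g(x,z)\mv{\beta}q(x,z), & g(x,z)\mv{\beta}q'(x,z), & \\[2pt]
\bar g(x,z)\mv{\beta}q(x,z)\ \text{ if }x\neq0, & \bar g(x,z)\mv{\beta}q'(x,z). &
\end{array}
\]
The countdown of $z$ can be observed only if $g$ and $\bar g$ behave differently.

\begin{lemma}\label{lem:test}
Let $R$ be $\sim$ or $\preceq$, and suppose that $R\cap R^{-1}$ is finite for $\E$. Then it is finite for $\E[q,q']$ if and only if $q(0)\mathrel Rq'(0)$ in $\E$.
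\end{lemma}

The lower bounds do not depend on the visibility of clause indices. Make one copy $X_k$ of the equation for each label $k$, give the copies alternating signs, and let every $k$-th clause call $X_k$. The rank of a successor then reveals the label, and the number of classes is multiplied by the number of labels. So the lower bounds also apply to the ordinary bisimilarity of the parity game. Control states can be removed as well.

\begin{corollary}\label{cor:pn}
Deciding whether bisimilarity has finitely many classes on the set of all markings of a labelled Petri net is \ACK-complete.
\end{corollary}

\section{Reduction by Mutual Simulation}\label{sec:sim}

In this section, we replace $\sim$ by $\simeq$. More systems now have a finite space, so the worst case could have become larger. It becomes elementary instead.

\begin{theorem}\label{thm:sim}
For monotone counter PBESs, the following hold.
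\begin{enumerate}
\item If $\simeq$ is finite, then it has at most $(2mW)^{(d+1)^{O(d^2)}}$ classes.
\item For every $n$, there is a system with one equation and of size polynomial in $n$, for which $\simeq$ is finite and has at least $2^{2^n}$ classes.
\item Deciding whether $\simeq$ is finite is \EEXP-complete. Hardness holds for systems with one equation. For fixed $d$ and unary constants, the problem is decidable in polynomial time.
\end{enumerate}
\end{theorem}

We explain where the difference from Section~\ref{sec:bis} comes from. Let $u'$ be obtained from $u$ by setting one more counter to $\omega$. Monotonicity gives $u\preceq u'$, so only $u'\preceq u$ is in question. By induction, $u'$ belongs to a small finite system. Whether $u$ simulates a state of a finite system is an energy game, with the counters of $u$ as the initial credit~\cite{AMSS13,CS14}. If $\simeq$ is finite, some finite value of the counter is enough to win. Then a small value is enough too, by a bound that we derive from~\cite{JLS15}.

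Since ${\sim}\subseteq{\simeq}$, Propositions~\ref{prop:proc} and~\ref{prop:sound} give the following consequence.

\begin{corollary}
If the procedure of~\cite{NS18} halts on a monotone counter PBES, then the space reduced by $\simeq$ answers all membership questions and has at most doubly exponential size. For fixed $d$, its size is polynomial in $mW$.
\end{corollary}

For comparison, the output of the procedure has no elementary bound already for $d=6$ and $W=1$.

\section{Reduction by Stuttering}\label{sec:stut}

Mutual simulation does not help with $\E_1$, whereas stuttering does. In this section, we show that stuttering also allows monotone guards to enforce zero tests exactly.

Let $C$ be a counter machine. We assume that no transition enters $q_0$, that no transition leads from a state to itself, and that at most one transition leads from any state $p$ to any state $q$. Inserting fresh states achieves this and does not affect whether the set of reachable configurations is finite.

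The disjunctive PBES $\mathcal S_C$ has a predicate variable $X_q$ for each state $q$, with two control states $q$ and $q^*$. We call the vertices $q^*(x)$ the \emph{hub} of $q$. Each equation has one clause for each predicate variable that it calls. With $\mathbf 1_i$ denoting the $i$-th unit vector, the moves are
\[
\begin{array}{ll}
q(x)\to q^*(x) & \text{unless $q=q_0$ and $x=0$,}\\
q^*(x)\to q^*(x\pm\mathbf 1_i) & \text{if the result is non-negative,}\\
q(x)\to p(x-c) & \text{if a transition leads from $p$ to $q$ with vector $c$, and $x-c\geq0$,}\\
q^*(x)\to p^*(x) & \text{if a transition leads from $p$ to $q$,}\\
q^*(x)\to p(x) & \text{if a transition from $p$ to $q$ tests $x_i$, and $x_i\geq1$.}
\end{array}
\]
The third line runs $C$ backwards and ignores its tests. The last line offers every wrong passage through a test at the hub as well. Such a passage therefore no longer distinguishes a vertex from its hub.

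\begin{lemma}\label{lem:hub}
The least number of classes of a stuttering relation for $\mathcal S_C$ is the number of states of $C$ plus the number of its reachable configurations.
\end{lemma}

\begin{theorem}\label{thm:stut}
For disjunctive monotone counter PBESs of dimension $2$ with $W=1$, it is undecidable whether a finite stuttering relation exists. Among the systems that have one, the least number of its classes is not bounded by any computable function of $m$.
\end{theorem}

\section{Conclusion}

For monotone counter PBESs, we have shown that feasibility forces spaces of Ackermannian size in the worst case. Mutual simulation lowers this to doubly exponential size, and stuttering removes every computable bound. The last result does not rule out procedures that find stuttering relations in practice.

The lower bounds apply to every class of PBESs that contains ours. The upper bounds need the restrictions. In particular, they do not cover the McCarthy example of~\cite{NS18}, which uses upper bounds and an equality as guards, and a quantifier over $\N$. We leave open the exact level between $F_{d-3}$ and $F_{d+5}$ in Theorem~\ref{thm:bis}. Our proof of \EEXP-hardness uses conjunctions, and we do not know whether they are necessary.

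\appendix

\section{Proofs related to both $\sim$ and $\simeq$}

\subsection{Proof of Proposition~\ref{prop:proc}}

Extend $\sim$ to the $\wedge$-vertices as described after Definition~\ref{def:rel}. The procedure starts with one block for each predicate variable and one for each clause. Every division separates the vertices that have an edge into some current block from those that have none. By induction, every block is a union of $\sim$-classes. If $\sim$ is finite, only finitely many proper divisions are possible, so the procedure halts. Conversely, if it halts, its finitely many blocks form a feasible pair by the soundness theorem of~\cite{NS18}. Each block of $\vee$-vertices is then contained in a $\sim$-class, and hence equal to one. \qed

\subsection{Proof of Proposition~\ref{prop:sound}}

Suppose that a simulation relates $u$ to $v$ and that the $\vee$-player wins from $u$. She plays from $v$ while maintaining a related play from $u$. When her strategy chooses $A$ in that play, she chooses the matching $A'$. When the opponent chooses $v'\in A'$, she continues the play from $u$ with a related $u'\in A$. She is never stuck, and the two plays have the same ranks. So she wins from $v$.

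Now take the disjoint union of the space and its reduction. The pairs $(u,[u])$ form a simulation. So do the pairs $([u],v)$ with $u\preceq v$, because every move of $[u]$ comes from some $u_1\simeq u$, and $u_1\preceq v$. Thus she wins from $u$ if and only if she wins from $[u]$. \qed

\subsection{Proof of Lemma~\ref{lem:test}}

Write ${\approx}=R\cap R^{-1}$. A vertex $p(x,z)$ with an old control state behaves like $p(x)$ in $\E$, so these vertices form finitely many classes. The class of $\bar g(x,z)$ is determined by the classes of $q(x)$ and $q'(x)$ and by whether $x=0$. So these vertices form finitely many classes too.

Suppose that $q(0)\mathrel Rq'(0)$, and fix $x$. All vertices $g(x,z)$ and $\bar g(x,z)$ have an $\alpha$-move, and their $\alpha$-moves stay among them. Their $\beta$-moves match each other as well. The only case to check is the move from $g(0,z)$ to $q(0,z)$, which $\bar g$ answers by moving to $q'$. Hence all these vertices are equivalent, and $\approx$ is finite.

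Suppose that $q(0)\mathrel Rq'(0)$ fails, and let $z>z'$. The labels $\alpha^z\beta$ can lead from $g(0,z)$ to $q(0,0)$. From $g(0,z')$ they lead only to vertices $q'(0,z'')$. All moves involved have a single successor, so $g(0,z)\mathrel Rg(0,z')$ fails. Hence $\approx$ is infinite. \qed

\subsection{Infinite counter values and approximants}

Fix a monotone counter PBES. Let $\hV$ consist of all $q(x)$ with $x\in(\N\cup\{\omega\})^d$. The rules apply to these vertices, where $\omega$ exceeds every integer and $\omega+c=\omega$. Let $\hV_j$ be the set of vertices with at most $j$ finite entries. Then $|\hV_0|\leq m$ and $\hV_d=\hV$. The sets $V$ and $\hV_j$ are \emph{closed}, that is, they contain the successors of their members. In particular, $\sim$ and $\preceq$ on $\hV$ restrict to the original relations on $V$. We write $q(x)\equiv_Kq(y)$ if $\min(x_i,K)=\min(y_i,K)$ for all $i$.

Let $R$ be $\sim$ or $\preceq$, and let ${\approx}=R\cap R^{-1}$. The approximant $R_0$ relates the vertices with the same predicate variable. The approximant $R_{n+1}$ relates those pairs in $R_0$ whose moves match as in Definition~\ref{def:rel}, with $R_n$ between the successors. For $\sim$, this is required in both directions. The $R_n$ form a decreasing sequence of preorders that contain $R$, and $\sim_n$ is an equivalence contained in $\preceq_n$. If $R_n=R_{n+1}$ on a closed set, then $R_n$ is a bisimulation or a simulation there, respectively, and so equals $R$ there.

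\begin{lemma}\label{lem:approx}
The following hold.
\begin{enumerate}
\item If $u\equiv_{nW}v$, then $u\sim_nv$.
\item If $\approx$ has at most $N$ classes on a closed set, then $R=R_{N^2}$ on that set.
\item If $\approx$ has at most $N$ classes on $V$, then $R=R_{N^2}$ on $\hV$. Hence $\equiv_{N^2W}$ is contained in $\approx$, and $\approx$ is finite on $\hV$.
\item Given $N$ such that $\approx$ has either at most $N$ or infinitely many classes on $V$, one can decide which is the case in time polynomial in $(2NW)^d$ and the size of the PBES.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Use induction on $n$. If $u\equiv_{(n+1)W}v$, then the same rules are enabled at $u$ and $v$, and corresponding successors are related by $\equiv_{nW}$.

(2) On the set, each $R_n$ is a union of products of two $\approx$-classes. There are at most $N^2$ such products, so $R_n=R_{n+1}$ there for some $n\leq N^2$.

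(3) Let $n=N^2$. By (2), $R_n=R_{n+1}$ on $V$. By (1), every vertex of $\hV$ is related by $\sim_{n+1}$ to a vertex of $V$, obtained by replacing $\omega$ with $(n+1)W$. By transitivity, $R_n=R_{n+1}$ on $\hV$. The rest follows from (1).

(4) Let $n=N^2$. By (1), the relations $R_0,\dots,R_{n+1}$ are invariant under $\equiv_{(n+1)W}$, which has at most $m((n+1)W+1)^d$ classes. Compute them in turn on representatives. If $R_n=R_{n+1}$, then $\approx$ contains $\equiv_{nW}$ and is finite. Otherwise it is infinite by (3).
\end{proof}

\section{Proofs related to feasible relations}

We use twice the inequality
\begin{equation}\label{eq:F3}
(L+1)^{2L+2}\ \leq\ 2^{2^{L+1}(L+1)}\ \leq\ F_2(F_2(L))\ \leq\ F_3(L)\qquad(L\geq1),
\end{equation}
once for the upper bound and once for hardness.

\subsection{Lengths of bad sequences}

A sequence $u_0,\dots,u_l$ of vertices is \emph{bad} if there are no $i<i'$ such that $u_i=q(x)$, $u_{i'}=q(y)$ and $x\leq y$. Bounds of the following kind are well known. We include a proof, based on the decomposition of~\cite{FFSS11}, to have one that is explicit in $d$.

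\begin{lemma}\label{lem:bad}
Let $T\geq\max(m,d,2)$. Suppose that $u_0,\dots,u_l$ is bad, that all $u_i$ have $\omega$ in the same positions, and that the finite entries of $u_i$ are less than $(T+i)^2$. Then $(T+l+1)^4\leq F_{d+3}(T^4)$.
\end{lemma}

\begin{proof}
Ignore the positions with $\omega$. A \emph{region} is a set of vertices obtained by fixing the control state and some entries. Its dimension is the number of free entries. For each $i$ we construct a list of regions that covers $u_i,\dots,u_l$. For $i=0$, take one region for each control state. Given the list for $i$, choose a region in it that contains $u_i$. Every later term in this region is smaller than $u_i$ in some free entry. So we may replace the region by at most $d(T+i)^2$ regions whose dimension is one less, or delete it if its dimension is $0$.

Count the regions of dimensions $d,\dots,0$ in each list. This gives $l+1$ vectors in $\N^{d+1}$ that strictly decrease in the lexicographic order. The entries of the vector with index $i$ are at most $T+iT(T+i)^2<(T+i)^4$.

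We claim that every strictly decreasing sequence of $\lambda$ vectors in $\N^r$, whose entries at index $i$ are less than $(T+i)^4$, satisfies $(T+\lambda)^4\leq F_{r+2}(T^4)$. We use induction on $r$, for all $T\geq2$ at once. For $r=0$, we have $\lambda\leq1$ and $(T+1)^4\leq16T^4\leq F_2(T^4)$. For $r+1$, cut the sequence into at most $T^4$ segments on which the first entry is constant. The induction hypothesis applies to a segment that starts at index $i$, with $T+i$ in place of $T$. Hence $(T+\lambda)^4\leq F_{r+2}^{T^4}(T^4)\leq F_{r+3}(T^4)$. The lemma is the case $r=d+1$.
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:bis}}

Suppose that $\sim$ is finite. By Lemma~\ref{lem:approx}(3), it contains $\equiv_K$ on $\hV$ for some $K$. Let $N_j$ be its number of classes on $\hV_j$, so that $N_0\leq m$. Fix $j\geq1$ and put $n=N_{j-1}^2+1$. By Lemma~\ref{lem:approx}(2), $\sim_{n-1}$ equals $\sim$ on $\hV_{j-1}$. Define
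\[
Z=\{u\in\hV_j\mid u\not\sim_nv\text{ for all }v\in\hV_{j-1}\},\qquad
Y=\{u\in\hV_j\mid u\to^*u'\text{ for some }u'\in Z\}.
\]
The finite entries of a vertex in $Z$ are less than $nW$. Otherwise we could replace one of them by $\omega$ and apply Lemma~\ref{lem:approx}(1).

We first show that $u\in\hV_j$ is bisimilar to a vertex of $\hV_{j-1}$ if and only if $u\notin Y$. This step is the argument of Jan\v{c}ar and Moller~\cite{JM95} for comparing a system with a finite one.

If $u$ is bisimilar to a vertex of the closed set $\hV_{j-1}$, then so is every vertex reachable from $u$. Hence $u\notin Y$. For the converse, let $P$ consist of the pairs $(u,v)$ with $u\in\hV_j\setminus Y$, $v\in\hV_{j-1}$ and $u\sim_nv$. Every $u\in\hV_j\setminus Y$ occurs in such a pair, since $Z\subseteq Y$. The moves of a pair in $P$ match up to $\sim_{n-1}$. Let $u'\sim_{n-1}v'$ be matched successors. Since $u'\notin Y$, there is $v''\in\hV_{j-1}$ with $u'\sim_nv''$. Then $v'\sim_{n-1}v''$, so $v'\sim v''$, and therefore $(u',v')\in P$. Thus $P\cup P^{-1}$ is a bisimulation.

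It follows that $N_j\leq N_{j-1}+|Y|$. It also follows that $Y$ is finite, because a vertex of $\hV_j$ with a finite entry of at least $K$ is bisimilar to a vertex of $\hV_{j-1}$.

Next we bound $Y$ independently of $K$. For $u\in Y$, take a shortest path $u=u_l\to\dots\to u_0\in Z$. Its vertices are distinct and have $\omega$ in the same positions. The finite entries of $u_i$ are less than $(n+i)W$. The sequence $u_0,\dots,u_l$ is bad, by the pumping argument of~\cite{KM69} applied backwards. Indeed, suppose that $i<i'$, $u_i=q(x)$ and $u_{i'}=q(x+\delta)$, where $\delta\geq0$ is non-zero on the finite positions. Guards are upward closed, so the path from $u_{i'}$ to $u_i$ can be shifted by any multiple of $\delta$. Then all of $q(x),q(x+\delta),q(x+2\delta),\dots$ lie in the finite set $Y$, a contradiction.

Let $t\geq\max(m+d+W,N_{j-1})$, so that $t\geq3$. Put $T=t^2+1$ and $L=F_{d+3}(T^4)$. We have $(n+i)W\leq(T+i)^2$. By Lemma~\ref{lem:bad}, the finite entries of every $u\in Y$ are less than $L$. By~\eqref{eq:F3}, we have $T^4\leq(t+1)^8\leq F_3(t)$ and
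\[
N_j\ \leq\ L+L(L+1)^L\ \leq\ F_3(L)\ \leq\ F_{d+3}^3(t)\ \leq\ F_{d+4}(t).
\]
Iterating over $j$ gives $N_d\leq F_{d+4}^d(m+d+W)\leq F_{d+5}(m+d+W)$, which is item~1. Lemma~\ref{lem:approx}(4) then decides finiteness in time elementary in this bound. So the problem is in \ACK. \qed

\subsection{Proof of Lemma~\ref{lem:mirror}}

(1) The vertices that cannot reach $o$ form a closed set, and each of them has a move with every label. Hence they are all bisimilar. A path to $o$ avoids $\bot$, and its reversal describes a run of $C^\circ$ from $(q_0,0)$. So only finitely many vertices can reach $o$.

(2) Let a sequence of labels lead from $u$ to $o$. The same sequence leads from $v$ to a vertex bisimilar to $o$. That vertex is $o$, because no other vertex lacks a $\#$-move. Neither path visits $\bot$, so the counters of both $u$ and $v$ equal the sum of the vectors of the labels.

(3) Let $P$ consist of the identity and all pairs $(q^h(x),q^{1-h}(x))$ for which $(q,x)$ is not reachable in $C$. We check that $P$ is a bisimulation. Neither vertex of such a pair is $o$, so they have the same moves to $\bot(x)$. Let $t$ lead from $p$ to $q$ with vector $c$, where $x-c\geq0$. If $t$ tests $x_i$ and $x_i\geq1$, then the two vertices have the same $t$-moves. Otherwise $C$ has a step from $(p,x-c)$ to $(q,x)$. Then $(p,x-c)$ is not reachable, and $P$ relates $p^0(x-c)$ and $p^1(x-c)$.

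Conversely, we show $q^0(x)\not\sim q^1(x)$ by induction on a run to $(q,x)$. At $(q_0,0)$, the label $\#$ separates the two vertices. Let $t$ be a step of $C$ from $(p,x')$ to $(q,x)$. The $t$-successors of $q^h(x)$ are exactly $p^h(x')$ and $\bot(x)$. If $q^0(x)\sim q^1(x)$, then
\[
\{[p^0(x')],[\bot(x)]\}=\{[p^1(x')],[\bot(x)]\}.
\]
This forces $[p^0(x')]=[p^1(x')]$, contrary to the induction hypothesis. \qed

\subsection{Proof of Lemma~\ref{lem:weak}}

No run stays forever in $r_i$, in $r_i'$ or in $q_f$. Between consecutive visits to $r$, the vector $(a_k,\dots,a_0)$ decreases lexicographically. So every run is finite.

Suppose that the machine is in $r$ with $y'=0$ and $a_i\geq1$. We claim that it can return to $r$ with $a_i$ decreased by one, $y$ replaced by $F_i(y)$, and all other counters unchanged. For $i=0$, this is a single transition. For $i\geq1$, pass through $r_i$ and $r_i'$ and take both loops as often as possible. This restores $y$ and $y'$, and exchanges one unit of $a_i$ for $y+1$ units of $a_{i-1}$. By induction, consuming those units replaces $y$ by $F_{i-1}^{y+1}(y)=F_i(y)$. Now take $i=k$ and $y=n$. \qed

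\subsection{Proof of the lower bounds in Theorem~\ref{thm:bis}}

For item~2, take $\E_C$ with $C=C_{d-3,n}$. The machine has $O(n+d)$ states and transitions, so $m=O((n+d)^2)$. By Lemma~\ref{lem:weak} and K\H{o}nig's lemma, it has finitely many reachable configurations. So $\sim$ is finite by Lemma~\ref{lem:mirror}(1). There is a run from $(q_0,0)$ to $(q_f,0)$ on which $y$ takes every value from $0$ to $F_{d-3}(n)$. Its reversal gives a path from $q_f^0(0)$ to $o$. By Lemma~\ref{lem:mirror}(2), the vertices on this path with different values of $y$ are not bisimilar.

For item~3, we use the following \ACK-complete problem~\cite[Section~2.3.2]{Sch16}. The input is a deterministic counter machine $M$ of size $n$, the sum of whose counters never exceeds $L=F_{n+1}(n)$. The question is whether $M$ halts. We may assume $n\geq2$. A halting run repeats no configuration, so by~\eqref{eq:F3} its length is at most
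\[
n(L+1)^n\leq F_3(L)\leq F_{n+1}^2(n)\leq F_{n+2}(n).
\]
Obtain $C$ from $C_{n+2,n}$ by replacing the transition from $r$ to $q_f$ with a copy of $M$ on fresh counters. Each step of the copy is preceded by a decrement of $y$. The halting state leads to $q_f$, where the fresh counters can be decremented too. Then $C^\circ$ has no infinite run, so $\sim$ is finite for $\E_C$. Moreover, $(q_f,0)$ is reachable in $C$ if and only if $M$ halts. By Lemmas~\ref{lem:mirror}(3) and~\ref{lem:test}, $\sim$ is finite for $\E_C[q_f^0,q_f^1]$ if and only if $M$ does not halt. This system is disjunctive and has one equation. Since \ACK\ is closed under complement, hardness follows. \qed

\subsection{Proof of Corollary~\ref{cor:pn}}

A labelled Petri net is a disjunctive monotone counter PBES with one control state. Its transitions are the rules, their presets are the guards, and their labels index the clauses. This gives the upper bound.

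For hardness, take a disjunctive system with one equation, and create a place for each counter and each control state. A rule from $q$ to $p$ with guard $b$ and vector $c$ becomes a transition with the same label, preset $q+b$ and postset $p+b+c$. For every label and every multiset of two control places, add a transition with that label which has this multiset as both preset and postset. Every transition preserves the number of control tokens. The markings with one control token form the original system. Those with none are dead. Those with at least two enable every label forever, so they are all bisimilar. Hence the number of classes increases by at most two. \qed

\section{Proofs related to mutual simulation}

\subsection{Energy games}

An \emph{energy game} is played by Players~1 and~2 on a finite graph whose edges have integer vectors as weights. The owner of the current vertex chooses an edge, and its weight is added to the current \emph{credit}. Player~1 loses if an entry of the credit becomes negative or if she is stuck. She wins all other plays. A pair $(v,x)$ is \emph{winning} if she wins from the vertex $v$ with credit $x$. The winning credits at each vertex are upward closed.

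\begin{proposition}[{\cite[Proposition~2.4 and Lemma~3.1]{JLS15}}]\label{prop:jls}
Consider an energy game with $n$ vertices and weights in $[-W,W]^d$, where $W\geq1$. Suppose that it has no dead ends and that every cycle contains a vertex of Player~1. If she wins from $v$ with some credit in $\N^d$, then she wins with credit $(4nW)^{2(d+2)^3}$ in every entry.
\end{proposition}

The two suppositions can be removed. Add one more entry to the weights, and put a loop at each dead end. The loop has weight $-1$ in the new entry if Player~1 owns the dead end, and is zero otherwise. Then insert a vertex of Player~1 in front of each vertex. So the credit $B(n)=(8nW)^{2(d+3)^3}$ suffices in every game with $n$ vertices and dimension at most $d$.

We need to cut off the large entries of a credit without raising the small ones. This follows by an induction in the style of Rackoff~\cite{Rac78}; compare~\cite{BJK10,JLS15}.

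\begin{lemma}\label{lem:cut}
There is a number $M\leq(8nW)^{(d+1)^{O(d)}}$, depending only on $n$, $W$ and $d$, with the following property. In every energy game with at most $n$ vertices, dimension at most $d$ and weights bounded by $W$, a winning credit remains winning when each entry $x_i$ is replaced by $\min(x_i,M)$.
\end{lemma}

\begin{proof}
Let $M_0=B(n)$ and $M_{t+1}=M_t+B(nM_t^d+2)$. We prove the following by induction on $t$.
\begin{quote}
If $(v,x)$ is winning, the set $J=\{i\mid y_i<M_t\}$ has at most $t$ elements, and $y_i\geq x_i$ for all $i\in J$, then $(v,y)$ is winning.
\end{quote}
The case $t=0$ is the bound $B(n)$. For $t+1$, let $J=\{i\mid y_i<M_{t+1}\}$. If at most $t$ entries of $y$ are less than $M_t$, then the induction hypothesis applies directly. So assume that $|J|=t+1$ and $y_i<M_t$ for all $i\in J$.

We define an auxiliary game that stores the entries in $J$ in its vertices, as long as they lie in $\{0,\dots,M_t-1\}$. The other entries remain credit. There are two sinks, one won and one lost for Player~1. An edge that makes a stored entry negative is redirected to the lost sink. Consider any other edge to a vertex $v'$ that produces stored values $z$ of which some is at least $M_t$. It is redirected to the won sink if some winning pair $(v',x')$ of the original game has $x'$ equal to $z$ on $J$, and to the lost sink otherwise. The auxiliary game has at most $nM_t^d+2$ vertices.

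The credit that equals $y$ on $J$ and $x$ elsewhere is winning at $v$, and a winning strategy visits only winning pairs. So Player~1 wins the auxiliary game from $(v,y|_J)$ with some credit, and hence with credit $B(nM_t^d+2)$. Let her follow such a strategy in the original game from $(v,y)$. The entries outside $J$ then remain at least $M_t$. If no sink is reached, she wins. Otherwise the won sink is reached, at some pair $(v',y')$. The entries of $y'$ below $M_t$ have their positions in a proper subset of $J$, and $y'$ agrees on $J$ with a winning credit at $v'$. By the induction hypothesis, $(v',y')$ is winning. This completes the induction.

The case $t=d$ gives the lemma with $M=M_d$. Since $M_t\geq8nW$, we have $M_{t+1}\leq M_t^{O(d^4)}$, which gives the bound on $M$.
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:sim}}

Suppose that $\simeq$ is finite. By Lemma~\ref{lem:approx}(3), it contains $\equiv_K$ on $\hV$ for some $K$. Let $N_j$ be its number of classes on $\hV_j$, so that $N_0\leq m$. Fix $j\geq1$. Choose a representative in each class of $\hV_{j-1}$, and write $\rho(v)$ for the representative of $v$.

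We define an energy game. A round starts at a pair $(f,q)$, where $f$ is a representative and $q$ is a control state with the same predicate variable. It has four steps.
\begin{enumerate}
\item Player~2 chooses a move $f\mv{k}A$.
\item Player~1 chooses a rule of $q$ with label $k$. Its guard $b$ is subtracted from the credit.
\item Player~2 chooses a branch of this rule, with control state $q'$ and vector $c$. The vector $b+c$ is added to the credit.
\item Player~1 chooses some $f'\in A$ with the predicate variable of $q'$. The next round starts at $(\rho(f'),q')$.
\end{enumerate}
The game has at most $4N_{j-1}m^2$ vertices, and its weights are bounded by $2W$. Positions in which the credit is $\omega$ are ignored.

Player~1 wins from $(f,q)$ with credit $x$ if and only if $f\preceq q(x)$. Indeed, if this relation holds, she can preserve it from round to round. Conversely, consider the pairs $(v,q(x))$ such that $v\preceq f$ for some $f$ for which she wins from $(f,q)$ with credit $x$. They form a simulation. A move of $v$ is matched by a move $f\mv{k}A$, and her strategy matches that by an enabled rule of $q$. For each resulting successor $q'(x+c)$, the strategy supplies some $f'\in A$ such that she wins from $(\rho(f'),q')$ with credit $x+c$. Some successor $v'$ in the move of $v$ satisfies $v'\preceq f'\preceq\rho(f')$, as required.

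Let $M$ be the number that Lemma~\ref{lem:cut} gives for this game. Let $u=q(x)\in\hV_j$ have a finite entry $x_i\geq M$, and write $u[a]$ for $u$ with this entry replaced by $a$. We claim that $u\simeq u[\omega]$. The pairs $(p(y),p(y'))$ with $y\leq y'$ form a simulation, so $u\preceq u[\omega]$. Let $f=\rho(u[\omega])$. By the choice of $K$, we have $f\simeq u[\omega]\simeq u[K]$. So the counters of $u[K]$ are a winning credit at $(f,q)$. Cutting its finite entries down to $M$ leaves a winning credit, and that credit is at most $x$. Hence $f\preceq u$, which proves the claim.

Thus every class of $\hV_j$ that does not meet $\hV_{j-1}$ consists of vertices whose finite entries are less than $M$. So $N_j\leq N_{j-1}+m(M+1)^d$, and therefore
\[
2mWN_j\ \leq\ (2mWN_{j-1})^{(d+1)^{O(d)}}.
\]
After $d$ steps we obtain item~1. The time bounds in item~3 follow from Lemma~\ref{lem:approx}(4). \qed

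\subsection{Proof of the lower bounds in Theorem~\ref{thm:sim}}

An \emph{alternating vector addition system with states} has finitely many states, counters $x\in\N^d$, and two kinds of rules. A unary rule $(q,c,q')$ gives $(q,x)$ the child $(q',x+c)$, provided that $x+c\geq0$. A fork $(q,q_1,q_2)$ gives it the two children $(q_1,x)$ and $(q_2,x)$. Fix a target state $q_f$. Let $D(q,x)$ be the least height of a finite tree that is built by these rules, has the root $(q,x)$, and has all its leaves in the state $q_f$. Put $D(q,x)=\infty$ if there is no such tree. We use two published results.
\begin{itemize}
\item Deciding whether $D(q_0,0)<\infty$ is \EEXP-complete~\cite{CS14}.
\item For every $n$, Lipton's construction~\cite{Lip76} gives a system without forks, of size polynomial in $n$, with $2^{2^n}\leq D(q_0,0)<\infty$.
\end{itemize}

From such a system we build a monotone counter PBES $\E$ with one equation and two clauses. Its control states are the given states and a new state $\bot$, for which we put $D(\bot,x)=\infty$. The first clause has two conjuncts, which may coincide. The rules of the states other than $q_f$ become moves with label $1$. We add the move $q(x)\mv{1}\bot(x)$ for every $q\neq q_f$, including $\bot$. The only moves of $q_f(x)$ are two loops, with labels $1$ and $2$. For a vertex $u$ whose control state is not $q_f$, we have
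\begin{equation}\label{eq:depth}
D(u)=1+\min_{u\mv{1}A}\ \max_{u'\in A}D(u').
\end{equation}

We claim that $u\preceq v$ if and only if $D(v)\leq D(u)$.

$\Leftarrow$) The pairs with $D(v)\leq D(u)$ form a simulation. If $D(v)=0$, then $v$ answers every move by a loop, which suffices because no move leads to the empty set. Otherwise neither vertex has the control state $q_f$. Then $v$ answers $u\mv{1}A$ by a move to a set $A'$ that attains the minimum in~\eqref{eq:depth}. We get $\max_{A'}D\leq\max_AD$, as required.

$\Rightarrow$) We may assume that $D(u)$ is finite, and use induction on it. If $D(u)=0$, then $v$ must have a move labelled $2$, so $D(v)=0$. Otherwise take a move of $u$ that attains the minimum, and the answer $A'$ of $v$. By induction, every member of $A'$ has value at most $D(u)-1$. Hence $D(v)\leq D(u)$.

So the classes of $\simeq$ correspond to the values of $D$. The sets $\{u\mid D(u)\leq l\}$ are upward closed in the counters and increase with $l$. By Dickson's lemma they are eventually constant, so $\simeq$ is finite. By~\eqref{eq:depth}, the finite values of $D$ form an initial segment of $\N$. Lipton's systems therefore give item~2.

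Finally, $q_0(0)\preceq\bot(0)$ holds if and only if $D(q_0,0)=\infty$. By Lemma~\ref{lem:test}, this is the case if and only if $\simeq$ is finite for $\E[q_0,\bot]$. The reduction takes polynomial time and \EEXP\ is closed under complement, so the hardness in item~3 follows. \qed

\section{Proofs related to stuttering}

\subsection{Proof of Lemma~\ref{lem:hub}}

Consider the partition with a singleton $\{q(x)\}$ for each reachable configuration $(q,x)$, and with one block $G_q$ for each state $q$, which holds all other vertices of $X_q$. We show that it is a stuttering relation. There is nothing to check for the singletons. Every member of $G_q$ can reach every hub vertex of $q$ inside $G_q$, and so has an infinite path inside $G_q$.

It remains to show that every block entered by an edge leaving $G_q$ is also entered from the hub of $q$. Only an edge $q(x)\to p(x-c)$ with $(q,x)$ unreachable needs attention. If $(p,x-c)$ is unreachable, the edge enters $G_p$, as does the edge $q^*(x)\to p^*(x)$. If $(p,x-c)$ is reachable, then the transition cannot be enabled there. So it tests some $x_i$ with $x_i\geq1$, and the edge $q^*(x)\to p(x)$ has the same target.

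Conversely, let $\approx$ be any stuttering relation. We show by induction on a run to $(q,x)$ that $q(x)$ is alone in its class.

The vertex $q_0(0)$ has no successor. Hence no edge leaves its class, and no infinite path stays in that class. So no member of the class has an infinite path at all. Every other vertex of $X_{q_0}$ has one, through the hub.

Now let $C$ have a step from $(p,x')$ to $(q,x)$, where $p(x')$ is alone in its class, and let $v\approx q(x)$. Since $p\neq q$, the edge $q(x)\to p(x')$ leaves the class of $q(x)$. So a path inside that class leads from $v$ to a predecessor of $p(x')$. The only predecessor of $p(x')$ among the vertices of $X_q$ is $q(x)$. This is because only one transition leads from $p$ to $q$, and $x_i'=0$ if it tests $x_i$. Moreover, no vertex of $X_q$ has an edge to $q(x)$. Hence $v=q(x)$.

The hubs of different states lie in different further classes, so $\approx$ has at least the stated number of classes. \qed

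\subsection{Proof of Theorem~\ref{thm:stut}}

It is undecidable whether a machine with two counters has finitely many reachable configurations. To see this, give a deterministic machine an extra counter for its steps, and simulate the result with two counters~\cite{Min67}. The reachable set is then finite exactly when the original machine halts. By Lemma~\ref{lem:hub}, the first statement follows.

Suppose that a computable bound as in the second statement existed. By Lemma~\ref{lem:hub}, it would bound the number of reachable configurations whenever that number is finite. We could then decide finiteness by exploring the machine until the search ends or the bound is exceeded, a contradiction. \qed

\end{document}
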